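\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,booktabs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
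\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Depth Separations in Neural Networks:\\ How Far from Uniform Must the Distribution Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the uniform distribution on $[0,1]^d$, depth 2 networks of polynomial width approximate every $1$-Lipschitz function to constant accuracy. Safran, Reichman and Valiant proved an exponential lower bound for such targets under a highly non-uniform distribution, and suggested that being far from uniform is necessary. We determine how far. For distributions of density at most $e^k$, where $1\le k\le d$, the worst-case depth 2 width for approximating an $L$-Lipschitz function to accuracy $\varepsilon$ is
\[
\binom{d+\lceil (Lk/\varepsilon)^2\rceil}{d}^{\Theta(1)}
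\]
once $L\sqrt k/\varepsilon$ exceeds a universal constant. If $L\sqrt k/\varepsilon\le 1/2$, a constant function suffices. The lower bound allows arbitrary weights and activations, and its target is approximable by depth 3 networks of polynomial size. Thus, at constant $L$ and $\varepsilon$, superpolynomial separations between depth 2 and depth 3 appear as soon as the density may grow with $d$, however slowly. The threshold for an exponential separation is density $\exp(\Theta(\sqrt d))$. Earlier results placed this threshold between $\Omega(d)$ and $\exp(\Ocal(d))$.
\end{abstract}

\section{Introduction}

A second hidden layer can make a neural network exponentially smaller. This was shown by \citet{eldan2016power}, and later for other targets and distributions \citep{daniely2017depth,venturi2022depth}. In these examples the Lipschitz constant of the target grows with the dimension $d$. \citet{safran2019depth} therefore asked for a separation in which the Lipschitz constant, the accuracy and the radius of the domain are all fixed, and \citet{srv} supplied one.

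Their theorem leaves one parameter that does grow with $d$, namely the non-uniformity of the data. Their distribution is carried by a union of small cubes that occupies an exponentially small fraction of the unit ball. This is to be contrasted with a theorem of \citet{hsu2021approximation}: under the uniform distribution on $[0,1]^d$, every $\Ocal(1)$-Lipschitz function is approximable to constant accuracy by a depth 2 network of width $\poly(d)$. In discussing that theorem, \citet{srv} suggest that separations of their kind need a distribution that is, in some unspecified sense, far from uniform. We study the quantitative question behind this remark:

\begin{quote}
\emph{How large must the density of the input distribution be, relative to the uniform one, before depth 3 has a given advantage over depth 2 on Lipschitz targets?}
\end{quote}

What is known leaves an exponential gap. If the density is at most $e^k$, one can apply the theorem of \citet{hsu2021approximation} with accuracy $\varepsilon e^{-k/2}$. This excludes an exponential separation only when the density is $o(d)$. In the other direction, the exponential separations of \citet{srv} on the unit ball and of \citet{zhu2026depth} on a cube of constant side both use density $\exp(\Theta(d))$. We show that the answer is $\exp(\Theta(\sqrt d))$, and we determine the whole trade-off. (See Table~\ref{tbl}.)

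\begin{theorem}[Informal version of Thm.~\ref{thm:main}]
Fix a small constant accuracy $\varepsilon$ and let $1\le k\le \sqrt d$.
\begin{itemize}
\item Every $1$-Lipschitz function on $[0,1]^d$ is $\varepsilon$-approximated, under all distributions of density at most $e^k$ simultaneously, by one depth 2 network of width $(2d/k^2)^{\Ocal(k^2)}$.
\item For some $1$-Lipschitz function and some distribution with density between $1/2$ and $e^k$, accuracy $\varepsilon$ at depth 2 requires width $(2d/k^2)^{\Omega(k^2)}$, whatever the weights and activations. Under the same distribution, depth 3 attains any accuracy $\delta$ with width $\poly(d,1/\delta)$.
\end{itemize}
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Depth 2 width for $\Ocal(1)$-Lipschitz targets at constant accuracy. Densities are relative to the uniform distribution on a cube of constant side, except in the starred row, where the domain is the unit ball. Every lower bound is for a target that is easy at depth 3.}
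\label{tbl}
\begin{tabular}{l|c|c|c}
\toprule
Reference & Density & Depth 2 width & Lower bound applies to\\
\midrule
\citet{hsu2021approximation} & $\Ocal(1)$ & $\poly(d)$ & --\\
\citet{srv}$^*$ & $e^{\Theta(d)}$ & $e^{\Omega(d)}$ & exponentially bounded weights\\
\citet{zhu2026depth} & $(9/2)^d$ & $e^{\Omega(d)}$ & ReLU, any weights\\
\midrule
\textbf{This paper} & $d$ & $e^{\Theta(\log^3 d)}$ & any activations and weights\\
\textbf{This paper} & $e^{o(\sqrt d)}$ & $e^{o(d)}$ & --\\
\textbf{This paper} & $e^{\sqrt d}$ & $e^{\Theta(d)}$ & any activations and weights\\
\bottomrule
\end{tabular}
\end{table}

The general result has a short description. Above the threshold $L\sqrt k\approx\varepsilon$, allowing density $e^k$ has the same effect as multiplying the Lipschitz constant by $k$ under the uniform distribution. Concentration of measure would suggest a factor of only $\sqrt k$, since this is how far a $1$-Lipschitz function can deviate from its mean on a set of volume $e^{-k}$. Our upper bound pays $\sqrt k$ twice, and our construction shows that both payments are necessary. It places an error-correcting code on a torus of dimension about $k$ and pulls it back to the cube by a nonlinear map. The distance of the code provides one factor of $\sqrt k$, and a distance property of its dual provides the other.

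After listing our contributions and discussing related work, we give the construction and the main theorem in Sec.~\ref{sec:main}. Sec.~\ref{sec:lb} states the lower bound and outlines its proof, and Sec.~\ref{sec:ub} does the same for the upper bounds. Complete proofs are in Appendix~\ref{app}.

\subsection*{Our contributions}

\begin{itemize}
\item We construct, for every $k\in[1,d]$, a distribution of density at most $e^k$ and a Lipschitz target that is hard for all sums of ridge functions (Thm.~\ref{thm:lb}) and easy at depth 3 (Thm.~\ref{thm:ub3}).
\item We prove a depth 2 upper bound for all Lipschitz targets and all such distributions (Thm.~\ref{thm:ub2}). It matches the lower bound up to a constant factor in the exponent, jointly in $d$, $k$, $L$ and $\varepsilon$.
\item On a cube that fits inside the unit ball, which is the scale used in \citep{srv}, we show that the required width jumps from zero to exponential as $k$ crosses $\Theta(\varepsilon^2d)$ (Corollary~\ref{cor:ball}).
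\item We show that the density cannot be replaced by relative entropy or total variation. An exponential separation exists at relative entropy $\Ocal(1)$ and total variation $\Ocal(1/d)$ from uniform (Corollary~\ref{cor:kl}).
\end{itemize}

\subsection*{Related work}

\paragraph{Lipschitz targets under the uniform distribution.}
\citet{hsu2021approximation} determine, up to a constant in the exponent, how many random ReLU features are needed to approximate $L$-Lipschitz functions on the uniform cube. Their exponent is ours at $k=1$. Our upper bound follows their scheme of reflecting the target, truncating its Fourier series and approximating each term separately. Our addition is a smoothing step that replaces the factor $e^{k/2}$ from a direct change of measure by $\Ocal(k)$. Bounds for uniform approximation, such as those of \citet{bach2017breaking}, cover all distributions but are exponential in $d$. Distributions of bounded density are a standard model in smoothed analysis \citep{haghtalab2020smoothed}.

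\paragraph{Separations with a constant Lipschitz parameter.}
\citet{srv} obtain a Lipschitz target by assigning signs to exponentially many well-separated clusters. We use the same principle, with a linear code in place of their randomly labeled packing. The closest work to ours is that of \citet{zhu2026depth}, who find tight depth 2 bounds for \emph{product} distributions in terms of the radius of the support. They give an exponential separation on $[-18,18]^d$ under a product distribution of relative density $(9/2)^d$, and another under the uniform distribution on a cube of side $\Theta(\sqrt d)$. The parameters of the latter correspond to $k=1$ and $L/\varepsilon=\Theta(\sqrt d)$ in our theorem. Their targets are computed exactly at depth 3, whereas ours are approximated.

\paragraph{Lower bounds with unrestricted weights.}
The Fourier method of \citep{eldan2016power,venturi2022depth} needs no weight bound but uses distributions of unbounded support. \citet{safran2026every} treats ReLU networks with unrestricted weights on domains of exponential radius. Lower bounds for arbitrary ridge functions in a fixed dimension go back to \citet{maiorov1999best}. On the cube, \citet{zhu2026depth} map every ridge function to a matrix of rank one, and bound the trace of a sum by its rank and Frobenius norm. Our Lemma~\ref{lem:rank} plays the same role for a different matrix, the matrix of Fourier coefficients, which lets us handle all frequency scales. Passing from $g(\bt)$ to $g(\by-\bz)$, so that Fourier coefficients become eigenvalues, is a standard device in communication complexity \citep{lee2009lower}.

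\section{Setting and Main Result}\label{sec:main}

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology.}
Logarithms are natural, Lipschitz constants are Euclidean, and $[u]_+=\max\{u,0\}$. Let $\Ucal$ be the uniform distribution on $[0,1]^d$, and let $\Pcal_k$ be the set of distributions on $[0,1]^d$ with density at most $e^k$. We write $\norm{g}_\mu$ for the $L_2(\mu)$ norm and $\inner{g,g'}_\Ucal=\E_\Ucal[gg']$. For a Lipschitz constant $L$ and an accuracy $\varepsilon$ we put $\Lambda=L/\varepsilon$. Our bounds are expressed through
\[
\Phi(a,b)=a\log(1+b/a)+b\log(1+a/b),\qquad a,b>0.
\]
This function is symmetric, increasing in each argument, and homogeneous of degree one. Hence changing an argument by a constant factor changes $\Phi$ by at most a constant factor. For $a\le b$,
\begin{equation}\label{eq:phi}
\max\{a,\ a\log(1+b/a)\}\le\Phi(a,b)\le a+a\log(1+b/a).
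\end{equation}
For positive integers, $\log\binom{a+b}{a}$ is at most $\Phi(a,b)$ and is of the same order.

\paragraph{Neural networks and ridge sums.}
A $\sigma$-network of depth 2 (respectively 3) has one (respectively two) hidden layers with activation $\sigma$, followed by an affine output. Its width is the size of its largest hidden layer. A \emph{ridge sum of width $m$} is a function
\[
\Ncal(\bx)=b_0+\sum_{j=1}^m h_j(\inner{\bw_j,\bx}),
\]
where the $\bw_j\in\R^d$ are arbitrary and each $h_j:\R\to\R$ is Borel and bounded on bounded sets. This covers depth 2 networks with unrestricted weights and a different activation in every neuron.

\subsection{Formal construction}\label{sec:construction}

Fix $T=10^5$ and $C_0=10^5T$. We make no attempt to optimize constants. Suppose that
\begin{equation}\label{eq:regime}
d\ge 2T,\qquad 1\le k\le d,\qquad \Lambda\sqrt k\ge C_0 .
\end{equation}
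Let $r=1$ if $k<800T$, and $r=2\lfloor k/(8T)\rfloor\ge200$ otherwise. Set
\[
b=\lfloor d/(2r)\rfloor,\qquad n=rb,\qquad D=(\Lambda r/3000)^2,\qquad \eta=\sqrt{D/n}.
\]
In both cases, these definitions and (\ref{eq:regime}) give
\begin{equation}\label{eq:params}
r\ge k/(800T),\qquad d/4\le n\le d/2,\qquad \min\{n,D\}\ge Tr .
\end{equation}
Split $\{1,\dots,n\}$ into blocks $B_1,\dots,B_r$ of size $b$. For a vector of phases $\varphi\in[0,2\pi]^r$, chosen below, define $\theta:[0,1]^d\to\R^r$ by
\[
\theta_j(\bx)=\varphi_j+\eta\sum_{i\in B_j}\sin\big(2\pi(x_i-x_{n+i})\big).
\]
The target is
\begin{equation}\label{eq:f}
f(\bx)=4\varepsilon\,F(\theta(\bx)),
\end{equation}
where $F:\R^r\to[-1,1]$ is $2\pi$-periodic in each variable.

If $r=1$, we take $F=\cos$ and $\mu=\Ucal$, and choose $\varphi\in\{0,\pi/2\}$ so that $\E_\Ucal\cos^2\theta\ge1/2$. The main case is $r\ge200$, which we now describe.

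\paragraph{The code.} Let $\Ccal\subseteq\{0,1\}^r$ be a binary linear code with $|\Ccal|\le2^{r/2}$ and the following properties, where $\mathbf 1$ is the all-ones vector. Lemma~\ref{lem:code} shows that it exists.
\begin{itemize}
\item[(C1)] Distinct codewords are at Hamming distance greater than $r/20$.
\item[(C2)] For every $\ba\in\{0,1\}^r$ of weight at most $r/20$, there is $\bc\in\Ccal$ with $\inner{\ba+\mathbf 1,\bc}$ odd.
\end{itemize}
We label each codeword by its parity $\chi(\bc)=(-1)^{\inner{\mathbf 1,\bc}}$.

\paragraph{The target.} With $d_H$ denoting Hamming distance, define for $\xi\in\{0,1\}^r$ and $\bu\in\R^r$
\[
H(\xi)=\sum_{\bc\in\Ccal}\chi(\bc)\min\Big\{1,\Big[2-\frac{80\,d_H(\xi,\bc)}{r}\Big]_+\Big\},
\qquad F(\bu)=\E\,H(\xi),
\]
where in the expectation the bits $\xi_j$ are independent with $\pr[\xi_j=1]=\sin^2(u_j/2)$. So $F$ rounds each angle at random to $0$ or $\pi$, and reports the parity of a nearby codeword if there is one. By (C1), at most one term of $H(\xi)$ is nonzero, and hence $|F|\le1$.

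\paragraph{The distribution.} For $0<a\le1$, let $\Delta_a$ be the $2\pi$-periodic function equal to $[1-|u|/a]_+$ on $[-\pi,\pi]$. Put
\[
w_0(\bu)=\Delta_{e^{-r}}(u_1+\dots+u_r)\prod_{j=1}^r\Delta_{1/20}(u_j),
\qquad
w(\bu)=\frac1{|\Ccal|}\sum_{\bc\in\Ccal}w_0(\bu-\pi\bc).
\]
Choose $\varphi$ to maximize $Z=\E_\Ucal[w\circ\theta]$. Let $\nu$ be the distribution with density $(w\circ\theta)/Z$, and let
\begin{equation}\label{eq:mu}
\mu=\tfrac12\Ucal+\tfrac12\nu .
\end{equation}

\subsection{Assumptions}

The lower bound applies to all ridge sums. The upper bounds use the following version of an assumption from \citep{eldan2016power,srv}. It holds for the ReLU, threshold and sigmoid activations.

\begin{assumption}\label{asm}
The activation $\sigma$ is Borel and bounded on bounded sets, and there is $c_\sigma\ge1$ with the following property. Every $K$-Lipschitz function on an interval of length $2R$ can be approximated uniformly, to any accuracy $\delta>0$, by a univariate depth 2 $\sigma$-network of width at most $c_\sigma(1+RK/\delta)$.
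\end{assumption}

\subsection{Main result}

Let $W_\sigma(d,k,L,\varepsilon)$ be the least $m$ such that, for every $L$-Lipschitz $g:[0,1]^d\to\R$ and every $\mu'\in\Pcal_k$, some depth 2 $\sigma$-network $\Ncal$ of width at most $m$ satisfies $\norm{\Ncal-g}_{\mu'}\le\varepsilon$.

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{asm}, and let $d\ge2T$, $1\le k\le d$ and $L,\varepsilon>0$.
\begin{itemize}
\item If $L\sqrt k\le\varepsilon/2$, then $W_\sigma(d,k,L,\varepsilon)=0$.
\item If $L\sqrt k\ge C_0\varepsilon$, then
\[
\log W_\sigma(d,k,L,\varepsilon)=\Theta\Big(\Phi\Big(d,\frac{L^2k^2}{\varepsilon^2}\Big)\Big).
\]
The lower bound holds for all ridge sums, and is attained by the pair $(f,\mu)$ of Sec.~\ref{sec:construction}. For every $\delta\in(0,1)$, a depth 3 $\sigma$-network of width $\poly(d,L/\varepsilon,1/\delta)$ approximates $f$ in $L_2(\mu)$ to accuracy $\delta\varepsilon$.
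\end{itemize}
The implied constants depend only on $\sigma$.
\end{theorem}

The theorem is the conjunction of Thms.~\ref{thm:lb}, \ref{thm:ub2} and \ref{thm:ub3} below. In the constant-factor window $1/2<\Lambda\sqrt k<C_0$, we prove only the upper bound.

For $L=1$ and a fixed $\varepsilon\le1/C_0$, the exponent is of order $k^2\log(2d/k^2)$ when $k\le\sqrt d$, and of order $d\log(2k^2/d)$ when $\sqrt d\le k\le d$. So the width is polynomial exactly when $k=\Ocal(1)$, and it is $\exp(\Omega(d))$ exactly when $k=\Omega(\sqrt d)$. Values $k>d$ give the same exponent as $k=d$, by the last part of Thm.~\ref{thm:ub2}.

On a domain of constant radius the intermediate regimes disappear.

\begin{corollary}\label{cor:ball}
Fix $\varepsilon\le1/C_0$ and let $d$ be large. Consider $1$-Lipschitz targets on the cube $[0,1/\sqrt d]^d$, which lies in the unit ball, and distributions of density at most $e^k$ relative to the uniform distribution on this cube. If $1\le k\le\varepsilon^2d/4$, every target is $\varepsilon$-approximated by a constant. If $k\ge C_0^2\varepsilon^2d$, then for some target and distribution, ridge sums need width $\exp(\Omega(d))$ for accuracy $\varepsilon$, while depth 3 attains any accuracy $\delta$ with width $\poly(d,1/\delta)$.
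\end{corollary}

Weaker notions of closeness to $\Ucal$ do not prevent a separation.

\begin{corollary}\label{cor:kl}
Fix $\varepsilon>0$ and let $d$ be large. There are a $1$-Lipschitz target on $[0,1]^d$ and a distribution $\mu'$, with $\mathrm{KL}(\mu'\,\|\,\Ucal)\le C_0^2\varepsilon^2$ and total variation at most $C_0^2\varepsilon^2/d$ from $\Ucal$, such that ridge sums need width $\exp(\Omega(d))$ for accuracy $\varepsilon$, while depth 3 attains any accuracy $\delta$ with width $\poly(d,1/\delta)$.
\end{corollary}

The target in Corollary~\ref{cor:kl} has a range of order $\sqrt d$, whereas the target in Thm.~\ref{thm:main} is bounded by $4\varepsilon$.

\section{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Assume (\ref{eq:regime}). Then $f$ is $L$-Lipschitz on $[0,1]^d$, and $\mu$ has density between $1/2$ and $e^k$. Every ridge sum $\Ncal$ with $\norm{\Ncal-f}_\mu\le\varepsilon$ has width at least
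\[
\exp\big(c\,\Phi(d,\Lambda^2k^2)\big),
\]
where $c>0$ is a universal constant.
\end{theorem}

\subsection{Techniques and proof sketch}

We outline the case $r\ge200$. The full proof is in Appendix~\ref{app:lb}.

\subsubsection{Step 1: The distance of the code permits a high frequency}

By (C1), the points $\pi\bc$ are $\Omega(\sqrt r)$ apart, and $F$ interpolates their labels with Lipschitz constant $\Ocal(1/\sqrt r)$. We can therefore afford a map $\theta$ with Lipschitz constant of order $\Lambda\sqrt r$. Forcing $\theta(\bx)$ to lie near one of the points $\pi\bc$ constrains only $r$ angles. It costs a factor $e^{\Ocal(r)}$ in the density, regardless of $d$ and of how fast $\theta$ oscillates.

\subsubsection{Step 2: The dual code makes many blocks oscillate together}

We test the network against the signed version of $w$,
\begin{equation}\label{eq:Psi}
\Psi(\bu)=\frac1{|\Ccal|}\sum_{\bc\in\Ccal}\chi(\bc)\,w_0(\bu-\pi\bc).
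\end{equation}
A network that is accurate under $\nu$ has inner product at least $\varepsilon e^{-\Ocal(r)}$ with $\Psi\circ\theta$ under $\Ucal$. By (C2), every Fourier mode of $\Psi$ involves $\Omega(r)$ of the angles. Each angle contributes a frequency of order $\Lambda\sqrt r$ in its own block of coordinates. The typical frequency of $\Psi\circ\theta$ thus has length of order $\Lambda r$, and its square is the term $\Lambda^2k^2$ in the theorem.

\subsubsection{Step 3: Ridge sums have low rank}

High frequency alone is not an obstacle, since one ridge function can have any frequency. The nonlinearity of $\theta$ is what spreads the spectrum of $\Psi\circ\theta$ over $\exp(\Omega(\Phi(n,D)))$ frequencies. Arrange the Fourier coefficients of a function in a matrix, with rows indexed by frequencies in $x_1,\dots,x_n$ and columns by frequencies in $x_{n+1},\dots,x_{2n}$. The matrix of $\Psi\circ\theta$ is diagonal with small entries, while a suitable truncation of the matrix of a narrow ridge sum has low rank. Two such matrices are nearly orthogonal. The argument needs a bound only on the norm of the whole network, and the uniform half of $\mu$ supplies it.

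\section{Upper Bounds}\label{sec:ub}

Our first upper bound shows that no construction can improve the order of the exponent in Thm.~\ref{thm:lb}.

\begin{theorem}\label{thm:ub2}
Let $\sigma$ satisfy Assumption~\ref{asm}, let $1\le k\le d$, and let $g:[0,1]^d\to\R$ be $L$-Lipschitz.
\begin{enumerate}
\item If $\Lambda\sqrt k\le1/2$, then $\norm{g-\E_\Ucal g}_{\mu'}\le\varepsilon$ for all $\mu'\in\Pcal_k$.
\item If $\Lambda\sqrt k\ge1/2$, there is a depth 2 $\sigma$-network $\Ncal$ of width $\exp(\Ocal(\Phi(d,\Lambda^2k^2)))$ with $\norm{g-\Ncal}_{\mu'}\le\varepsilon$ for all $\mu'\in\Pcal_k$.
\item If $k=d$, the network in part 2 can be chosen so that $\sup_{\bx\in[0,1]^d}|g(\bx)-\Ncal(\bx)|\le\varepsilon$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:ub2}, changes measure in two different ways. We first smooth $g$ with Gaussian noise of variance $t$. The smoothing error has sub-Gaussian moments under $\Ucal$, so passing to $\mu'$ costs only a factor $\sqrt k$, and we may take $t\approx1/(\Lambda^2k)$. We then discard frequencies longer than $R$. Here we pay the full factor $e^{k/2}$, but smoothing has already damped these frequencies by $e^{-\Omega(tR^2)}$. It suffices to take $R\approx\sqrt{k/t}\approx\Lambda k$.

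Our second upper bound turns Thm.~\ref{thm:lb} into a depth separation.

\begin{theorem}\label{thm:ub3}
Assume (\ref{eq:regime}) and let $\sigma$ satisfy Assumption~\ref{asm}. For every $\delta\in(0,1)$ there is a depth 3 $\sigma$-network $\Ncal$ of width $\poly(d,\Lambda,1/\delta)$ with $\norm{\Ncal-f}_\mu\le\delta\varepsilon$. The polynomial does not depend on $k$.
\end{theorem}

The network does not have to decode $\Ccal$. On the support of $\nu$, the sum $\sum_j\theta_j$ is within $e^{-r}$ of a multiple of $\pi$, and the parity of that multiple is the label. Under $\Ucal$, the target is nearly zero and the sum is rarely close to a multiple of $\pi$. So the first hidden layer computes the sum, and the second applies a periodic train of narrow spikes to it. This handles every $\delta$ down to $e^{-\Omega(r)}\poly(d,\Lambda)$. For smaller $\delta$ we can afford all $3^r$ Fourier modes of $F$. The details are in Appendix~\ref{app:ub3}.

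The guarantee in Thm.~\ref{thm:ub3} is in $L_2(\mu)$, the norm of the lower bound. Unlike the guarantee in \citep{srv}, it is not uniform on the support, which here is the entire cube. We do not know the trade-off when the Lipschitz target must itself be a depth 3 network of polynomial size. The upper bound of Thm.~\ref{thm:ub2} applies there too, but might not be tight.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Thm.~\ref{thm:lb}}\label{app:lb}

We first prove a correlation bound for ridge sums, and then verify that the construction meets its hypotheses.

For an integer $q\ge1$, let $I_q=\{-q,\dots,q\}^n$. For $G\in L_2([0,1]^{2n})$, define the $I_q\times I_q$ matrix
\[
M(G)_{\omega,\omega'}=\int G(\by,\bz)\,e^{-2\pi i\inner{\omega,\by}}e^{2\pi i\inner{\omega',\bz}}\,d\by\,d\bz .
\]
By Bessel's inequality, its Frobenius norm is at most $\norm{G}_{L_2}$. The next lemma bounds its rank when $G$ is a ridge function.

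\begin{lemma}\label{lem:rank}
If $G(\by,\bz)=h(\inner{\bv,\by}+\inner{\bv',\bz})$, with $h$ Borel and bounded on bounded sets, then $M(G)$ has rank at most $2qn+1$.
\end{lemma}

\begin{proof}
For $s\in\R$ and an integer $|j|\le q$,
\[
\int_0^1e^{isy}e^{-2\pi ijy}\,dy=\frac{e^{is}-1}{i(s-2\pi j)}=A(s)P_j(s),
\]
where
\[
A(s)=\frac{e^{is}-1}{i\prod_{|l|\le q}(s-2\pi l)},\qquad P_j(s)=\prod_{|l|\le q,\ l\ne j}(s-2\pi l).
\]
All singularities are removable, $A$ does not depend on $j$, and $P_j$ has degree $2q$. Hence, when $h(u)=e^{i\tau u}$, every column of $M(G)$ is a scalar multiple of the vector
\[
\Big(\prod_{\ell=1}^nP_{\omega_\ell}(\tau v_\ell)\Big)_{\omega\in I_q}.
\]
This is a vector-valued polynomial in $\tau$ of degree at most $2qn$. Its coefficients span a space $V$ of dimension at most $2qn+1$, which does not depend on $\tau$.

Let $\lambda$ be the law of $\inner{\bv,\by}+\inner{\bv',\bz}$ for uniform $(\by,\bz)$. It has compact support, so the functions $e^{i\tau u}$, $\tau\in\R$, span a dense subspace of $L_2(\lambda)$. The map $h\mapsto M(G)$ is linear and continuous on $L_2(\lambda)$. Therefore the columns of $M(G)$ lie in $V$ for every $h\in L_2(\lambda)$.
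\end{proof}

To quantify how $\theta$ spreads the spectrum, we use the Bessel functions $J_l$, defined for real $z$ by $e^{iz\sin u}=\sum_{l\in\Z}J_l(z)e^{ilu}$. They satisfy $\sum_lJ_l(z)^2=1$ and $|J_{-l}(z)|=|J_l(z)|=|J_l(-z)|$. The alternating power series of $J_0$ gives
\begin{equation}\label{eq:J0}
0\le J_0(z)\le1-z^2/4+z^4/64\le 1-z^2/5\qquad\text{for }|z|\le1 .
\end{equation}

\begin{fact}[\citet{landau2000bessel}]\label{fact:landau}
For all $l\ge0$ and $z>0$, we have $|J_l(z)|\le0.79\,z^{-1/3}$.
\end{fact}

\begin{lemma}\label{lem:bessel}
For $\eta>0$, let $s=1/\log(10/\eta^2)$ if $\eta\le1$, and $s=1$ otherwise. Then $0<s\le1$, $s\,\Phi(1,\eta^2)\ge\frac14\min\{1,\eta^2\}$, and
\[
S(z):=\sum_{l\in\Z}|J_l(z)|^{2+2s}\le\exp\big(-s\,\Phi(1,\eta^2)/10\big)\qquad\text{whenever }|z|\ge\eta .
\]
\end{lemma}

\begin{proof}
Suppose that $\eta>1$. By (\ref{eq:phi}), $1\le\Phi(1,\eta^2)\le1.7+\log\eta^2$. By Fact~\ref{fact:landau},
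\[
S(z)\le\max_lJ_l(z)^2\le0.63\,\eta^{-2/3}\le\exp\big(-0.46-\tfrac13\log\eta^2\big),
\]
and the claims follow.

Suppose that $\eta\le1$. By (\ref{eq:phi}) and the inequality $(1+x)^4\ge10x$ for $x\ge1$,
\[
\tfrac14\eta^2\log(10/\eta^2)\le\Phi(1,\eta^2)\le\eta^2\log(2e/\eta^2)\le\eta^2\log(10/\eta^2).
\]
So $\eta^2/4\le s\,\Phi(1,\eta^2)\le\eta^2$, and it remains to show that $S(z)\le1-\eta^2/10$.

Let $u=1-J_0(z)^2$ and $u_0=\eta^2/5$. By (\ref{eq:J0}) and Fact~\ref{fact:landau}, $u\in[u_0,1]$. For $l\ne0$, the symmetry $l\mapsto-l$ gives $J_l(z)^2\le u/2$. Hence
\[
S(z)\le(1-u)+u(u/2)^s=1-\phi(u),\qquad\text{where }\phi(u)=u\big(1-(u/2)^s\big).
\]
The function $\phi$ is concave, so its minimum on $[u_0,1]$ is at an endpoint. Since $s=1/\log(2/u_0)$, we have $\phi(u_0)=u_0(1-1/e)\ge u_0/2$. Also $\phi(1)=1-2^{-s}\ge s/2\ge u_0/2$, because $u_0\log(2/u_0)\le2/e$. Thus $S(z)\le1-u_0/2=1-\eta^2/10$.
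\end{proof}

The two lemmas combine into the following bound, which holds for any choice of the phases $\varphi$.

\begin{proposition}\label{prop:corr}
Let $r\ge1$ and $\min\{n,D\}\ge Tr$. Let $\Psi(\bu)=\sum_{\ba\in\Z^r}\hat\Psi(\ba)e^{i\inner{\ba,\bu}}$ be real-valued and $e^{2r}$-Lipschitz. Suppose that $\sum_\ba|\hat\Psi(\ba)|\le1$, and that $\hat\Psi(\ba)=0$ whenever $\ba$ has at most $r/20$ nonzero entries. Then every ridge sum $\Ncal$ of width $m\le\exp(\Phi(n,D)/800)$ satisfies
\[
|\inner{\Ncal,\Psi\circ\theta}_\Ucal|\le e^{-8r}\norm{\Ncal}_\Ucal .
\]
\end{proposition}

\begin{proof}
The map $\theta$ ignores the last $d-2n$ coordinates. Integrating $\Ncal$ over them gives a ridge sum of width $m$ with no larger norm and the same inner product. So we may regard $\Ncal$ as a function of $(\by,\bz)\in[0,1]^{2n}$, and normalize it to have norm $1$. Write $\Psi\circ\theta=g(\by-\bz)$, where $g$ is $\Z^n$-periodic, with Fourier coefficients $\hat g(\omega)$. Abbreviate $\Phi=\Phi(n,D)=n\,\Phi(1,\eta^2)$, take $s$ from Lemma~\ref{lem:bessel}, and put
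\[
p=2+2s,\qquad q=\lceil2e^{10r}\sqrt D\rceil .
\]

\emph{Frequencies outside $I_q$.} As a function of $\bt=\by-\bz$, the map $\theta$ has Lipschitz constant at most $2\pi\eta\sqrt b=2\pi\sqrt{D/r}$. So $g$ is $2\pi e^{2r}\sqrt D$-Lipschitz. Parseval's identity for $\nabla g$ gives
\[
\Big(\sum_{\omega\notin I_q}|\hat g(\omega)|^2\Big)^{1/2}\le\frac{e^{2r}\sqrt D}{q}\le\tfrac12e^{-8r}.
\]
Since $\by-\bz$ is uniform modulo $\Z^n$, Cauchy--Schwarz yields, with $M=M(\Ncal)$,
\begin{equation}\label{eq:split}
|\inner{\Ncal,\Psi\circ\theta}_\Ucal|\le\sum_{\omega\in I_q}|\hat g(\omega)|\,|M_{\omega,\omega}|+\tfrac12e^{-8r}.
\end{equation}

\emph{The spectrum of $g$.} The Fourier coefficient of $\bt\mapsto e^{i\inner{\ba,\theta}}$ at $\omega$ has modulus $\prod_{j}\prod_{\ell\in B_j}|J_{\omega_\ell}(a_j\eta)|$. The sum of the $p$-th powers of these moduli is $\prod_jS(a_j\eta)^b$. If $\hat\Psi(\ba)\neq0$, then $|a_j\eta|\ge\eta$ for more than $r/20$ indices $j$, and the other factors equal $S(0)^b=1$. By Lemma~\ref{lem:bessel}, the product is at most $e^{-s\Phi/200}$. The triangle inequality now gives
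\begin{equation}\label{eq:lp}
\norm{\hat g}_{\ell_p}\le e^{-s\Phi/(200p)} .
\end{equation}

\emph{The rank of $M$.} We count the constant term of $\Ncal$ as one more ridge function. By Lemma~\ref{lem:rank}, $M$ has rank at most
\[
(m+1)(2qn+1)\le e^{\Phi/800}\cdot6qn\le e^{\Phi/800}\cdot e^{13r}nD .
\]
Let $Y=\max\{n,D\}$. By (\ref{eq:phi}) and monotonicity, $\Phi\ge Tr\ge T$ and $\Phi\ge\Phi(T,Y)\ge T\log(1+Y/T)$. Hence $\log Y\le\log T+\log(1+Y/T)\le(1+\log T)\Phi/T$, and
\[
13r+\log(nD)\le(15+2\log T)\,\Phi/T\le\Phi/800 .
\]
So $M$ has rank at most $\rho:=e^{\Phi/400}$.

\emph{Conclusion.} The diagonal of $M$ has $\ell_2$ norm at most $\norm{M}_F\le1$. Its $\ell_1$ norm is at most the nuclear norm of $M$, which is at most $\sqrt\rho$. Let $p'=p/(p-1)$. Interpolating between these two bounds, its $\ell_{p'}$ norm is at most $\rho^{1/2-1/p}=\rho^{s/p}$. By H\"older's inequality and (\ref{eq:lp}), the sum in (\ref{eq:split}) is at most
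\[
e^{-s\Phi/(400p)}\le e^{-\min\{n,D\}/6400}\le e^{-15r}\le\tfrac12e^{-8r}.
\]
The first inequality uses $p\le4$ and $s\Phi\ge\min\{n,D\}/4$, from Lemma~\ref{lem:bessel}.
\end{proof}

We turn to the construction. In the next three lemmas, $r\ge200$ is even. We use the standard fact that a Hamming ball of radius $r/20$ in $\{0,1\}^r$ has at most $2^{0.3r}$ points, since the binary entropy of $1/20$ is less than $0.3$. The first lemma is a Gilbert--Varshamov argument.

\begin{lemma}\label{lem:code}
There is a linear code $\Ccal$ with $|\Ccal|\le2^{r/2}$ that satisfies (C1) and (C2).
\end{lemma}

\begin{proof}
Let $\Ccal$ be the row space of a uniformly random $(r/2)\times r$ matrix over $\mathbb F_2$. Each nontrivial combination of the rows is uniformly distributed, so (C1) fails with probability at most $2^{r/2}2^{0.3r}2^{-r}=2^{-0.2r}$. If $\ba$ has weight at most $r/20$, then $\ba+\mathbf 1$ is nonzero in $\mathbb F_2^r$, and it is orthogonal to all rows with probability $2^{-r/2}$. So (C2) also fails with probability at most $2^{-0.2r}$. The two probabilities sum to less than $1$.
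\end{proof}

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
\begin{enumerate}
\item It is $(80/\sqrt r)$-Lipschitz, and it is a trigonometric polynomial with frequencies in $\{-1,0,1\}^r$.
\item If $\bc\in\Ccal$ and $w_0(\bu-\pi\bc)>0$, then $|F(\bu)-\chi(\bc)|\le2e^{-r/80}$.
\item $\norm{F\circ\theta}_\Ucal\le e^{-r/80}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The function $F$ is multilinear in the quantities $\sin^2(u_j/2)=(1-\cos u_j)/2$, which gives the claim on frequencies. Flipping one bit of $\xi$ changes at most two terms of $H$, each by at most $80/r$. Hence $|\partial_jF|\le\frac12\cdot160/r$ and $\norm{\nabla F}\le80/\sqrt r$.

2. Each $u_j$ is within $1/20$ of $\pi c_j$ modulo $2\pi$, so $\pr[\xi_j\ne c_j]\le1/1600$. By the Chernoff bound,
\[
\pr[d_H(\xi,\bc)\ge r/80]\le(e/20)^{r/80}\le e^{-r/80}.
\]
Outside this event, $H(\xi)=\chi(\bc)$.

3. Draw $\bx\sim\Ucal$, and then draw $\xi$ as in the definition of $F(\theta(\bx))$. The angles $\theta_j$ are independent, so the bits $\xi_j$ are independent. By (\ref{eq:J0}) if $\eta\le1$, and by Fact~\ref{fact:landau} if $\eta>1$,
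\[
|\E\cos\theta_j|\le|J_0(\eta)|^b\le e^{-b\min\{1,\eta^2\}/5}=e^{-\min\{n,D\}/(5r)}\le0.1 .
\]
So $\xi$ takes any given value with probability at most $0.55^r$. The function $H$ is nonzero on at most $2^{r/2}2^{0.3r}$ points. By Jensen's inequality,
\[
\norm{F\circ\theta}_\Ucal^2\le\pr[H(\xi)\ne0]\le(0.55\cdot2^{0.8})^r\le e^{-r/40}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Psi}
The function $\Psi$ in (\ref{eq:Psi}) satisfies $|\Psi|=w\le1$ and the hypotheses of Proposition~\ref{prop:corr}. Moreover, $Z\ge e^{-7r}$.
\end{lemma}

\begin{proof}
The translates $w_0(\cdot-\pi\bc)$ take values in $[0,1]$ and have disjoint supports, so $|\Psi|=w\le1$. The Lipschitz constant of $w_0$, and hence of $\Psi$, is at most $\sqrt r(e^r+20)\le e^{2r}$.

The tent $\Delta_a$ is a positive multiple of the convolution of the indicator of $[-a/2,a/2]$ with itself. Its Fourier coefficients are therefore nonnegative. They sum to $\Delta_a(0)=1$, and the constant coefficient is $a/(2\pi)$. Multiplying the series of the $r+1$ factors of $w_0$, we find that $\hat w_0\ge0$, that $\sum_\ba\hat w_0(\ba)=1$, and that
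\[
\hat w_0(\mathbf 0)\ge\frac{e^{-r}}{2\pi}\Big(\frac1{40\pi}\Big)^r\ge e^{-7r}.
\]
The average of $\E_\Ucal[w\circ\theta]$ over uniform phases $\varphi$ equals $\hat w_0(\mathbf 0)$, so its maximum $Z$ is at least $e^{-7r}$.

Finally,
\[
\hat\Psi(\ba)=\hat w_0(\ba)\cdot\frac1{|\Ccal|}\sum_{\bc\in\Ccal}(-1)^{\inner{\ba+\mathbf 1,\bc}},
\]
so $\sum_\ba|\hat\Psi(\ba)|\le1$. If $\ba$ has at most $r/20$ nonzero entries, then $\ba\bmod2$ has weight at most $r/20$. By (C2), the character being averaged is nontrivial on $\Ccal$, and $\hat\Psi(\ba)=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lb}]
As a function of $\bx$, the map $\theta$ has Lipschitz constant at most $2\sqrt2\pi\sqrt{D/r}\le9\sqrt{D/r}$. In both cases of the construction, $F$ is $(80/\sqrt r)$-Lipschitz. So $f$ has Lipschitz constant at most $2880\,\varepsilon\sqrt D/r\le L$. Let $\Ncal$ be a ridge sum with $\norm{\Ncal-f}_\mu\le\varepsilon$.

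Suppose that $r\ge200$. By Lemma~\ref{lem:Psi}, the density of $\mu$ is between $1/2$ and $e^{7r}\le e^k$. By (\ref{eq:mu}), both $\norm{\Ncal-f}_\Ucal$ and $\norm{\Ncal-f}_\nu$ are at most $\sqrt2\varepsilon$. Since $|f|\le4\varepsilon$, it follows that $\norm{\Ncal}_\Ucal\le6\varepsilon$. Part 2 of Lemma~\ref{lem:F} gives $F\Psi\ge(1-2e^{-r/80})w\ge\frac34w$ pointwise. Together with $|\Psi|=w$, this yields
\[
\inner{f,\Psi\circ\theta}_\Ucal\ge3\varepsilon Z,
\qquad
|\inner{\Ncal-f,\Psi\circ\theta}_\Ucal|\le Z\,\E_\nu|\Ncal-f|\le\sqrt2\varepsilon Z .
\]
Hence
\[
\inner{\Ncal,\Psi\circ\theta}_\Ucal\ge\varepsilon Z\ge\varepsilon e^{-7r}>e^{-8r}\norm{\Ncal}_\Ucal .
\]

Suppose that $r=1$. Then $\mu=\Ucal$, and $\Psi=\cos$ satisfies the hypotheses of Proposition~\ref{prop:corr}. We have $\norm{\Ncal}_\Ucal\le5\varepsilon$, and $\inner{\Ncal,\Psi\circ\theta}_\Ucal\ge2\varepsilon-\varepsilon>e^{-8}\norm{\Ncal}_\Ucal$.

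In both cases, Proposition~\ref{prop:corr} shows that the width of $\Ncal$ exceeds $\exp(\Phi(n,D)/800)$. By (\ref{eq:params}), $n\ge d/4$ and $D=\Omega(\Lambda^2k^2)$, so $\Phi(n,D)=\Omega(\Phi(d,\Lambda^2k^2))$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ub2}}\label{app:ub2}

For $\mu'\in\Pcal_k$ and any bounded measurable $h$, we have the two bounds
\begin{equation}\label{eq:change}
\norm{h}_{\mu'}\le\norm{h}_{L_{2k}(\mu')}\le\sqrt e\,\norm{h}_{L_{2k}(\Ucal)},
\qquad
\norm{h}_{\mu'}\le e^{k/2}\norm{h}_\Ucal .
\end{equation}

\paragraph{Part 1.}
The Gaussian concentration inequality \citep{ledoux2001concentration} states that a $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2K^2)}$. Applying the Gaussian distribution function to each coordinate is a $(2\pi)^{-1/2}$-Lipschitz map that sends the Gaussian measure to $\Ucal$. So $\pr_\Ucal[|g-\E_\Ucal g|>u]\le2e^{-\pi u^2/L^2}$, and integration gives
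\[
\E_\Ucal|g-\E_\Ucal g|^{2k}\le2\,\Gamma(k+1)(L^2/\pi)^k\le(2kL^2/\pi)^k .
\]
By (\ref{eq:change}), $\norm{g-\E_\Ucal g}_{\mu'}\le L\sqrt{2ek/\pi}\le2L\sqrt k\le\varepsilon$.

\paragraph{Smoothing.}
Extend $g$ to $\R^d$ by replacing each $x_j$ with $\dist(x_j,2\Z)$. The extension is $L$-Lipschitz, and it is even and $2$-periodic in each variable. For functions with these symmetries, norms under $\Ucal$ equal norms under the uniform distribution on the torus $\R^d/(2\Z)^d$. Write $g=\sum_{\omega\in\Z^d}\hat g(\omega)e^{i\pi\inner{\omega,\bx}}$. Parseval's identity for $\nabla g$ gives
\begin{equation}\label{eq:sobolev}
\sum_\omega\pi^2\norm{\omega}^2|\hat g(\omega)|^2\le L^2 .
\end{equation}
For $t>0$, let $g_t(\bx)=\E\,g(\bx+\sqrt t\,G)$, where $G$ is a standard Gaussian vector. Its Fourier coefficients are $e^{-\pi^2t\norm{\omega}^2/2}\hat g(\omega)$. For an integer $Q\ge1$, let $g_{t,Q}$ be the part of its Fourier series with $\norm{\omega}^2\le Q$. Both functions have the same symmetries as $g$. The next lemma adapts the Maurey--Pisier argument \citep{pisier1986probabilistic} to the torus.

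\begin{lemma}\label{lem:smooth}
For all $p\ge2$, we have $\norm{g-g_t}_{L_p(\Ucal)}\le L\sqrt{tp}$.
\end{lemma}

\begin{proof}
By mollification we may assume that $g$ is smooth. Let $X$ be uniform on the torus and independent of $G$. Then
\[
g(X+\sqrt t\,G)-g(X)=\sqrt t\int_0^1\inner{\nabla g(X+u\sqrt t\,G),G}\,du .
\]
For each $u$, the point $X+u\sqrt t\,G$ of the torus is independent of $G$. Conditionally on this point, the integrand is a centered Gaussian of variance at most $L^2$. Its $L_p$ norm is therefore at most $L\sqrt p$. Minkowski's inequality in $u$ and Jensen's inequality in $G$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:trig}
If $Q\ge\Lambda^2$, then $g_{t,Q}$ is approximated uniformly on $[0,1]^d$ to accuracy $\varepsilon/3$ by a depth 2 $\sigma$-network of width at most $4c_\sigma e^{5\Phi(d,Q)}$.
\end{lemma}

\begin{proof}
An integer vector with $\norm{\omega}^2\le Q$ has $\ell_1$ norm at most $Q$. So the number $N$ of such vectors is at most $2^{\min\{d,Q\}}\binom{d+Q}{d}\le e^{2\Phi(d,Q)}$. The function $g_{t,Q}$ is the sum of the real parts of its Fourier terms. For $\omega\neq\mathbf 0$, this real part is a function of $\inner{\omega,\bx}/\norm{\omega}\in[-\sqrt d,\sqrt d]$, and it is $L$-Lipschitz by (\ref{eq:sobolev}). Approximate each of them to accuracy $\varepsilon/(3N)$ using Assumption~\ref{asm}. The total width is at most $c_\sigma N(1+3\sqrt d\Lambda N)$. The claim follows because $\sqrt d\Lambda\le\max\{d,Q\}\le e^{\Phi(d,Q)}$.
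\end{proof}

\paragraph{Part 2.}
Take $t=1/(50\Lambda^2k)$ and $Q=\lceil6\Lambda^2k^2\rceil$. By the first bound in (\ref{eq:change}) and Lemma~\ref{lem:smooth},
\[
\norm{g-g_t}_{\mu'}\le L\sqrt{2etk}\le\varepsilon/3 .
\]
Since $\pi^2tQ\ge k$, the second bound in (\ref{eq:change}) and (\ref{eq:sobolev}) give
\[
\norm{g_t-g_{t,Q}}_{\mu'}\le e^{k/2}e^{-\pi^2tQ/2}\frac{L}{\pi\sqrt Q}\le\varepsilon/3 .
\]
Now apply Lemma~\ref{lem:trig}. The resulting network does not depend on $\mu'$. As $\Lambda k\ge1/2$, we have $Q\le10\Lambda^2k^2$, and so $\Phi(d,Q)\le10\,\Phi(d,\Lambda^2k^2)$.

\paragraph{Part 3.}
Let $Y=\Lambda^2d\ge1/4$, $t=1/(9Y)$ and $Q=\lceil6dY^{3/2}\rceil\ge\Lambda^2$. Then $|g-g_t|\le L\sqrt{td}=\varepsilon/3$ everywhere. With $a=\pi^2t/2\ge1/(2Y)$, we have
\[
\sum_{\omega\in\Z^d}e^{-a\norm{\omega}^2}\le\big(1+\sqrt{\pi/a}\big)^d\le e^{3d\sqrt Y}\le e^{aQ}.
\]
By Cauchy--Schwarz and (\ref{eq:sobolev}), at every point
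\[
|g_t-g_{t,Q}|\le\frac L{\pi\sqrt Q}\Big(e^{-aQ}\sum_\omega e^{-a\norm{\omega}^2}\Big)^{1/2}\le\varepsilon/3 .
\]
Apply Lemma~\ref{lem:trig}. Since $Y\ge1/4$, we have $\Phi(d,Q)\le d+d\log(1+Q/d)=\Ocal(d\log(1+Y))$, while $\Phi(d,\Lambda^2d^2)\ge d\log(1+Y)$. \qed

\subsection{Proof of Thm.~\ref{thm:ub3}}\label{app:ub3}

Note that $d^{-1/2}\le\eta\le\Lambda d$. We use the following building block.

\begin{lemma}\label{lem:compose}
Let $\ba\in\{-1,0,1\}^r$, let $\psi:\R\to\R$ be $K$-Lipschitz with $K\ge1$, and let $\delta'\in(0,1)$. Then $\psi(\inner{\ba,\theta(\bx)})$ is approximated uniformly on $[0,1]^d$ to accuracy $\delta'$ by a depth 3 $\sigma$-network of width $\poly(d,\Lambda,K,1/\delta')$.
\end{lemma}

\begin{proof}
By Assumption~\ref{asm}, the first hidden layer can approximate each of the $n$ terms $\eta\sin(2\pi(x_i-x_{n+i}))$ to accuracy $\delta'/(2Kn)$. An affine function of its outputs then approximates $\inner{\ba,\theta}$ to accuracy $\delta'/(2K)$, and takes values within $n\eta+1$ of $\inner{\ba,\varphi}$. The second hidden layer receives this affine function and approximates $\psi$ on that interval to accuracy $\delta'/2$.
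\end{proof}

By (\ref{eq:f}), it suffices to approximate $F\circ\theta$ to accuracy $\delta/4$. If $r=1$, this is Lemma~\ref{lem:compose} with $\psi=\cos$. Let $r\ge200$, and set
\[
\kappa=\frac{\eta\,(\delta/8)^4}{2(\eta+2)^2}<1 .
\]
Then $1/\kappa\le\poly(d,\Lambda,1/\delta)$. There are two cases.

\paragraph{Case 1: $e^{-r/80}>\kappa\delta/24$.}
Here $3^r\le(24/(\kappa\delta))^{160}\le\poly(d,\Lambda,1/\delta)$. By part 1 of Lemma~\ref{lem:F} and the bound $|F|\le1$,
\[
F(\bu)=\sum_{\ba\in\{-1,0,1\}^r}\alpha_\ba\cos(\inner{\ba,\bu}+\beta_\ba)
\]
for some $\alpha_\ba\in[0,1]$ and $\beta_\ba\in\R$. Apply Lemma~\ref{lem:compose} to each term with $\delta'=3^{-r}\delta/4$, and add the networks.

\paragraph{Case 2: $e^{-r/80}\le\kappa\delta/24$.}
Let $\psi(u)=\Delta_\kappa(u)-\Delta_\kappa(u-\pi)$, which is $(1/\kappa)$-Lipschitz and bounded by $1$ in absolute value. Let $\Sigma(\bx)=\sum_j\theta_j(\bx)$. We claim that $\norm{F\circ\theta-\psi\circ\Sigma}_\mu\le\delta/6$.

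For $\nu$-almost every $\bx$, there is $\bc\in\Ccal$ with $w_0(\theta(\bx)-\pi\bc)>0$. Then $\Sigma(\bx)$ is within $e^{-r}$ of $\pi\inner{\mathbf 1,\bc}$ modulo $2\pi$, so $|\psi(\Sigma(\bx))-\chi(\bc)|\le e^{-r}/\kappa$. By part 2 of Lemma~\ref{lem:F},
\[
\norm{F\circ\theta-\psi\circ\Sigma}_\nu\le2e^{-r/80}+e^{-r}/\kappa\le\delta/8 .
\]

Under $\Ucal$, condition on all coordinates except $x_1$. Then $\Sigma$ is a constant plus $\eta V$, where $V$ has density $1/(\pi\sqrt{1-v^2})$ on $[-1,1]$. This variable lies in any given interval of length $\ell$ with probability at most $\sqrt\ell$. The event $\dist(\Sigma,\pi\Z)\le\kappa$ confines $V$ to at most $\eta+2$ intervals of length $2\kappa/\eta$. So it has probability at most $(\eta+2)\sqrt{2\kappa/\eta}=(\delta/8)^2$. Outside this event $\psi\circ\Sigma$ vanishes. By part 3 of Lemma~\ref{lem:F},
\[
\norm{F\circ\theta-\psi\circ\Sigma}_\Ucal\le e^{-r/80}+\delta/8\le\delta/6 .
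\]
This proves the claim. Applying Lemma~\ref{lem:compose} with $\ba=\mathbf 1$ and $\delta'=\delta/12$ completes the proof. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
Dilating the cube to $[0,1]^d$ preserves relative densities and turns the Lipschitz constant into $L=1/\sqrt d$. Then $\Lambda\sqrt k=\sqrt{k/d}/\varepsilon$. For $k\le\varepsilon^2d/4$, apply part 1 of Thm.~\ref{thm:ub2}. For the second claim it suffices to take $k=C_0^2\varepsilon^2d$, which lies in $[1,d]$. Then $\Lambda\sqrt k=C_0$ and $\Lambda^2k^2=C_0^2k=\Omega(d)$, and Thms.~\ref{thm:lb} and \ref{thm:ub3} apply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
Take $(f,\mu)$ from Sec.~\ref{sec:construction} with $k=d$, $L=1$ and accuracy $\varepsilon'=\sqrt d/C_0$. Let $p=(\varepsilon/\varepsilon')^2=C_0^2\varepsilon^2/d$, which is at most $1$ for large $d$, and let $\mu'=(1-p)\Ucal+p\mu$. The total variation between $\mu'$ and $\Ucal$ is at most $p$. By convexity, $\mathrm{KL}(\mu'\,\|\,\Ucal)\le p\,\mathrm{KL}(\mu\,\|\,\Ucal)\le pd=C_0^2\varepsilon^2$.

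If $\norm{\Ncal-f}_{\mu'}\le\varepsilon$, then $\norm{\Ncal-f}_\mu\le\varepsilon/\sqrt p=\varepsilon'$. By Thm.~\ref{thm:lb}, a ridge sum with this property has width at least $\exp(c\,\Phi(d,C_0^2d))=\exp(\Omega(d))$. Finally, $\mu'\le2\mu$, so the depth 3 bound follows from Thm.~\ref{thm:ub3}.
\end{proof}

\end{document}
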